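\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Q}{\mathsf{Q}}

\begin{document}

\title{Guaranteed Quantization Error Computation in Polynomial Time with a Provable Approximation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A guaranteed bound on the error of a compressed neural network should be both cheap to compute and close to the true error. This paper determines how far the two requirements are compatible for ReLU networks. For one hidden layer of width $n$ and a polytope of inputs in $\R^d$, the merged network of a model and its quantized version is split into two-neuron networks by a linear program of polynomial size. The resulting bound exceeds the true error by a factor of at most $C_\varepsilon d^3n^{2+\varepsilon}$, whatever the weights and the quantization step. Without hidden biases and on symmetric input sets, the factor is at most $C_\varepsilon d^3n^{1+\varepsilon}$. The exponent $1$ is optimal among all polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$, and an example shows that the exponent $2$ is exact for the linear program.
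\end{abstract}

\section{Introduction}

Neural networks are often quantized so that they fit on small devices. Rounding the parameters changes the function computed by the network, and safety-critical applications need a bound on this change that holds for every admissible input. Cooke, Mo and Xiang \cite{cmx} showed that the worst-case change $\rho$ is the largest output norm of a merged network, and proposed to evaluate it by interval branch-and-bound or by reachability analysis. Their theorem is an exact reformulation, but it gives no bound on the cost of the computation.

Existing work offers either exact answers or fast upper bounds. Exact computation is intractable: equivalence up to a tolerance is coNP-complete \cite{teuber21}, and enumeration of linear regions is essentially optimal for verification under the Exponential Time Hypothesis \cite{fghs}. Fast sound bounds come from differential and zonotopic analyses \cite{reludiff,qeb,verydiff,dgp} and from multi-neuron relaxations \cite{krelu}. These methods come with no bound on the ratio between the reported and the true error, and on deep networks the relative error of multi-neuron relaxations is unbounded \cite{mao}. The closest results for one hidden layer are due to Froese et al. One can test in polynomial time whether such a network is identically zero \cite{fgs}, whereas its one-sided maximum is NP-hard to approximate within any factor \cite{fgs,fghs}. Neither result says whether the two-sided quantity $\rho$ can be approximated.

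This work shows that it can. For one hidden layer we give a polynomial-time bound on $\rho$ whose approximation ratio is polynomial in the width and the input dimension and depends on nothing else. To our knowledge it is the first bound of this kind. We find its exact exponent in the width, and prove that this exponent is the best possible for bias-free networks on symmetric sets. The restriction on depth is necessary, since no finite ratio is achievable with two hidden layers unless $\mathrm P=\mathrm{NP}$.

The proof bounds a Kantorovich--Rubinstein norm of the neurons by the uniform norm of the network. Such norms were introduced for shallow networks in \cite{bart}. Transport distances between finitely supported measures were compared with their one-dimensional projections in \cite{cco,doss}, and groups of nearly equal neurons were analyzed for Gaussian inputs in \cite{ckm}. We also use the Radon transform description of shallow networks \cite{ongie}, ball growing \cite{ap,ls}, and random projection to a fixed dimension \cite{mat}. The main new difficulty is that a bounded input set reveals only a limited range of projection directions.

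Section II fixes the model. Section III contains the construction, the theorems and their proofs. Section IV gives two examples, and Section V concludes.

\section{Preliminaries}

As in \cite{cmx}, a feedforward network $\Phi:\R^d\to\R^{n_y}$ is given by
\[
\mathbf u_0=\mathbf u,\qquad \mathbf u_l=\phi_l(\mathbf W_l\mathbf u_{l-1}+\mathbf b_l)\quad(1\le l\le L),\qquad \Phi(\mathbf u)=\mathbf u_L .
\]
Here the hidden activations are $\sigma(x)=x_+=\max(x,0)$ and the output layer is linear. Unless stated otherwise, $L=2$ and the hidden layer has $n$ neurons. The quantized network $\Phi_\Q$ is obtained by applying a map $\Q$, such as $\Q(r)=\mathsf{int}(r/S_0)-Z_0$, to every weight and bias.

The input set $\U\subset\R^d$ is a polytope with nonempty interior, given by inequalities. In statements about running time, $\U$, $\Phi$ and $\Phi_\Q$ are given by rational data in binary. We write $|\cdot|$ for the Euclidean norm and $\|g\|_\U=\max_\U|g|$.

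\begin{definition}[\cite{cmx}]
The guaranteed quantization error of $\M=\langle\Phi,\Q,\U\rangle$ is
\[
\rho(\M)=\max_{\mathbf u\in\U}\|\Phi(\mathbf u)-\Phi_\Q(\mathbf u)\|_\infty .
\]
\end{definition}

\begin{remark}
The merged network of \cite{cmx} has $2n$ hidden neurons and computes $\Phi-\Phi_\Q$. Since $\sigma(x)=(x+|x|)/2$, each of its outputs can be written on $\U$ as
\begin{equation}\label{eq:f}
f=A+\sum_{i=1}^m a_i|\ell_i|,\qquad m\le 2n,
\end{equation}
with $A$ and $\ell_i$ affine. We absorb into $A$ the neurons that do not change sign on $\U$, and we combine proportional neurons. This takes polynomial time. Afterwards each $\ell_i$ takes both signs on $\U$, and the hyperplanes $\ell_i=0$ are distinct.
\end{remark}

\section{Quantization Error Computation}

A network with two hidden neurons has at most four linear regions, so its uniform norm is easy to compute. We therefore write the merged network as a sum of such networks, and optimize over all ways of doing so. Any two neurons may be paired, and a neuron may be shared among many pairs.

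A \emph{pair decomposition} of (\ref{eq:f}) consists of an affine function $g_0$ and blocks
\[
g_{ij}=A_{ij}+b_{ij}|\ell_i|+c_{ij}|\ell_j|,\qquad 1\le i\le j\le m,
\]
with $A_{ij}$ affine, such that $g_0+\sum g_{ij}=f$ coefficient by coefficient. Let
\begin{equation}\label{eq:gamma}
\gamma(f)=\min\Big(\|g_0\|_\U+\sum_{i\le j}\|g_{ij}\|_\U\Big),
\end{equation}
where the minimum is over all pair decompositions. Let $\gamma(\M)$ be the largest value of $\gamma(f)$ over the outputs $f$.

\begin{theorem}\label{thm:main}
The number $\gamma(\M)$ is computable in deterministic polynomial time. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that
\begin{equation}\label{eq:general}
\rho(\M)\le\gamma(\M)\le C_\varepsilon\,d^3n^{2+\varepsilon}\rho(\M).
\end{equation}
If $\U=-\U$ and the hidden biases of $\Phi$ and $\Phi_\Q$ vanish, then
\begin{equation}\label{eq:centered}
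\gamma(\M)\le C_\varepsilon\,d^3n^{1+\varepsilon}\rho(\M).
\end{equation}
\end{theorem}

Fix an output $f$ and put $\rho=\|f\|_\U$. If $m=0$ then $\gamma(f)=\rho$, so assume $m\ge1$. Fix an even integer $k\ge4$ with $3/k<\varepsilon$, and put $M=4k$. Until the end of the proof, $C$ and $c$ denote positive constants that depend only on $k$ and may change from line to line.

Let $[g]=\min\{\|g-A'\|_\U:A'\text{ affine}\}$, which is a seminorm. Rescale the $\ell_i$ and $a_i$ so that $\varphi_i=|\ell_i|$ satisfies $[\varphi_i]=1$. This changes neither $f$ nor $\gamma(f)$. Then $D(i,j)=[\varphi_i-\varphi_j]$ is a metric on the indices. Call $y\in\R^m$ \emph{$\eta$-admissible} if $|y_i|\le\eta$ and $|y_i-y_j|\le\eta D(i,j)$ for all $i,j$, and set
\begin{equation}\label{eq:K}
K=\max\Big\{\sum_i a_iy_i:\ y\text{ is $1$-admissible}\Big\}.
\end{equation}
Duality will give $\gamma(f)\le\rho+2K$. To bound $K$, we represent an admissible vector as $y_i=\int\varphi_i\,d\nu$ for a signed measure $\nu$ of controlled size. The three lemmas below provide local coordinates, a decomposition into smooth bumps, and a measure for each bump. None of them is used by the algorithm.

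\begin{lemma}\label{lem:chart}
For each index $o$ there are affine coordinates $(t,z)\in\R\times\R^{d-1}$ in which $Z=\{|t|\le\frac12,\ |z|\le\frac12\}$ is contained in $\U$ and the following hold. For $\ell=\alpha t+\beta+w\cdot z$, put $\|\ell\|=|(\alpha,\beta,w)|$. Let $(\alpha_i,\beta_i,w_i)$ be the coefficients of $\ell_i$, and put $p_i=(\beta_i,w_i)/\alpha_i$ when $\alpha_i\ne0$.
\begin{itemize}
\item[(a)] If $D(o,i)\le c$, then $\alpha_i\ne0$ and $|p_i|\le CD(o,i)$.
\item[(b)] If $|p_i|,|p_j|\le c/d$, then $|\alpha_i|^{-1}\le2$ and
$D(i,j)+\big||\alpha_i|^{-1}-|\alpha_j|^{-1}\big|\le Cd\,|p_i-p_j|$.
\item[(c)] Let $e$ be an even function on the space of affine functions that is $\eta$-Lipschitz for $\|\cdot\|$. Suppose that $e(0)=0$, and that $e(\ell)=0$ whenever $\ell$ has no zero in $\frac12Z$. Then $(e(\ell_i))_i$ is $C\eta$-admissible.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
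Let $t$ be a multiple of $\ell_o$ with $\max_\U t=1$ and $\min_\U t\le-1$. Choose $x^\pm\in\U$ with $t(x^\pm)=\pm1$, and let $H=\U\cap\{t=0\}$. By John's theorem there is a $(d-1)$-dimensional ellipsoid $E$ with center $x_E$ such that $E\subset H\subset x_E+d(E-x_E)$. Place the origin at $(x^++x^-)/4+x_E/2\in H$. Take $(x^+-x^-)/2$ as the unit vector of the $t$-axis, and choose $z$ so that $E-x_E$ is the unit ball. Then $Z=\frac12\operatorname{conv}\{x^-,x^+\}+\frac12E\subset\U$.

We have $|z|\le2d$ on $H$, and hence at $x^\pm$, which have the same $z$ as their midpoint. If $x\in\U$ has $t\ge0$, then $(x+tx^-)/(1+t)\in H$. The case $t\le0$ is symmetric. Therefore
\begin{equation}\label{eq:cone}
|z|\le4d(1+|t|)\quad\text{on }\U .
\end{equation}
Also $\frac12\le[\,|t|\,]\le1$. The lower bound follows from the second difference at $x^-$, $x^+$ and their midpoint, and the upper bound from $\|\,|t|+t-1\|_\U\le1$.

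We claim that if $\ell$ has a zero $x_0\in\frac12Z$, $\ell'$ is affine, and $\vartheta=[\,|\ell|-|\ell'|\,]$, then
\begin{equation}\label{eq:alt}
\min\{\|\ell\|,\ \|\ell-\ell'\|,\ \|\ell+\ell'\|\}\le C\vartheta .
\end{equation}
Write $\ell=v\cdot(x-x_0)$ and $\ell'=v'\cdot(x-x_0)+b$ in the new coordinates. Second differences at $x_0$ give
\[
\big|\,|v\cdot h|-(|v'\cdot h|-|b|)_+\big|\le2\vartheta\qquad(|h|\le\tfrac14).
\]
If $|v|\le16\vartheta$, then $\|\ell\|\le C\vartheta$. Otherwise the positive part is nonzero for $h=v/(8|v|)$ and for $h=v/(4|v|)$, and comparing these two inequalities gives $|b|\le6\vartheta$. Consequently, for all $|h|\le\frac14$,
\[
\min\{|(v-v')\cdot h|,\ |(v+v')\cdot h|\}=\big|\,|v\cdot h|-|v'\cdot h|\,\big|\le8\vartheta .
\]
For any two lines through the origin, some direction makes an angle of at most $\pi/4$ with both. Hence $\min_\pm|v\pm v'|\le C\vartheta$, which proves (\ref{eq:alt}).

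For (a), note that $\ell_o=\alpha_ot$ with $1\le|\alpha_o|\le2$. If $D(o,i)$ is small enough, (\ref{eq:alt}) forces $\|\ell_o\pm\ell_i\|\le CD(o,i)\le\frac12$ for one sign, and (a) follows.

For (b), put $\ell^p=t+\beta+w\cdot z$ for $p=(\beta,w)$. By (\ref{eq:cone}), $|\ell^p-\ell^{p'}|\le5d(1+|t|)|p-p'|$ on $\U$. Let $|p|,|p'|\le1/(80d)$. Then both functions are negative on $\U\cap\{t\le-1\}$, and $|t|\le1$ on the rest of $\U$. Thus
\[
[\,|\ell^p|-|\ell^{p'}|\,]\le2\|(\ell^p)_+-(\ell^{p'})_+\|_\U\le20d\,|p-p'| .
\]
Taking $p'=0$ gives $\frac14\le[\,|\ell^p|\,]\le\frac54$. Since $|\alpha_i|^{-1}=[\,|\ell^{p_i}|\,]$ and $\varphi_i=|\ell^{p_i}|/[\,|\ell^{p_i}|\,]$, we obtain (b).

For (c), apply (\ref{eq:alt}) with $\ell'=0$. It shows that $\|\ell_i\|\le C$ if $\ell_i$ has a zero in $\frac12Z$, so $|e(\ell_i)|\le C\eta$ for all $i$. If $\|\ell_i\pm\ell_j\|\le CD(i,j)$ for some sign, evenness gives $|e(\ell_i)-e(\ell_j)|\le C\eta D(i,j)$. Otherwise, by (\ref{eq:alt}), each of $\ell_i,\ell_j$ either has no zero in $\frac12Z$ or has norm at most $CD(i,j)$. The same bound follows.
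\end{IEEEproof}

A \emph{bump} with center $q_0\in\R^{k+1}$ and radius $r$ is a function $g(q)=r\,h((q-q_0)/r)$. Here the \emph{profile} $h$ is smooth, has compact support in $(-1,1)^{k+1}$, and has all derivatives of order at most $k+2+M$ bounded by $C$. The \emph{cube} of $g$ is $q_0+(-r,r)^{k+1}$. The next lemma is a Whitney-type decomposition.

\begin{lemma}\label{lem:bumps}
Let $X\subset\R^{k+1}$ have $N\ge1$ points, and let $Y:X\to[-r_0,r_0]$ be $1$-Lipschitz, where $r_0>0$. Then $Y$ agrees on $X$ with a sum of at most $CN$ bumps $g$ with the following properties.
\begin{itemize}
\item[(a)] Each radius $r_g$ is at most $r_0$, and each cube lies within distance $Cr_0$ of a point at which $Y\ne0$.
\item[(b)] There are integers $T_g\ge1$ with $\sum_gT_g^2\le CN^2(1+\log_2N)$ such that the points of $X$ in the cube of $g$ lie within distance $r_g/(16T_g)$ of a set of $T_g$ points.
\end{itemize}
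\end{lemma}

\begin{IEEEproof}
Put $r_j=2^{-j}r_0$. Choose $X_0\subset X_1\subset\cdots$ so that $X_j$ is a maximal $r_j$-separated subset of $X$. Let $b(x)$ be the least $j$ with $x\in X_j$. Fix a smooth $\psi$ with compact support in $(-1,1)^{k+1}$ whose integer translates sum to $1$. For $v\in\mathbb Z^{k+1}$, put $\psi_{j,v}(q)=\psi(q/r_j-v)$ and let $x_{j,v}$ be a point of $X_j$ nearest to $r_jv$. Define
\[
Y_{-1}=0,\qquad Y_j=\sum_vY(x_{j,v})\,\psi_{j,v}\quad(j\ge0).
\]
For large $j$ we have $Y_j=Y$ on $X$. Hence $Y$ is, on $X$, the sum of the pieces $g=\psi_{j,v}(Y_j-Y_{j-1})$. Keep only the pieces that do not vanish identically on $X$.

The cube of such a piece meets $X$. So all the points $x_{j,v'}$ and $x_{j-1,v'}$ that contribute on this cube lie within $Cr_j$ of its center. At least one of them has $Y\ne0$, which gives (a). If $j=0$, the piece is a bump because $|Y|\le r_0$. If $j\ge1$, we may subtract a common constant from the contributing values without changing the piece. This makes them at most $Cr_j$ in absolute value, so the piece is again a bump.

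At most $CN$ pieces have $j=0$. A piece with $j\ge1$ has two distinct contributing points $x,x'\in X_j$, say with $b(x)\ge b(x')$. Then $r_{b(x)}\le|x-x'|\le Cr_j$, so $b(x)\le j\le b(x)+C$. Charge the piece to $x$. Each point is charged at most $C$ times, so there are at most $CN$ pieces in all.

Let $s=\lceil\log_2(16N)\rceil$. For a piece $g$ of level $j$, let $T_g$ be the number of points of $X_{j+s}$ within distance $r_j$ of its cube. Then $1\le T_g\le N$, and each point of $X$ in the cube lies within $r_{j+s}\le r_j/(16T_g)$ of one of these points. At most $C$ of them belong to $X_j$. Any other such point $x$ has $j<b(x)\le j+s$, and a given $x$ is counted in this way by at most $Cs$ pieces. Thus $\sum T_g\le CNs$, and (b) follows.
\end{IEEEproof}

\begin{lemma}\label{lem:radon}
Let $g$ be a bump from Lemma \ref{lem:bumps}, with center $(\beta_0,\omega_0)\in\R\times\R^k$ and radius $r$. There are a function $\tilde g$, supported in the cube of $g$ and equal to $g$ on $X$, and a signed measure $\nu_g$ with smooth density on $\R\times\R^k$, such that
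\begin{equation}\label{eq:rep}
\int|\alpha t+\beta+\omega\cdot\zeta|\,d\nu_g(t,\zeta)=|\alpha|\,\tilde g(\beta/\alpha,\omega/\alpha)
\end{equation}
for all $\alpha,\beta,\omega$, the right side being read as $0$ when $\alpha=0$. On each line $\zeta=\mathrm{const}$, the density annihilates affine functions of $t$ and is supported in $|t+\beta_0+\omega_0\cdot\zeta|\le Cr(1+|\zeta|)$. Either one of the following can be required in addition:
\begin{itemize}
\item[(a)] $\int(1+|\zeta|)\,d|\nu_g|\le C$;
\item[(b)] $\int(1+|\zeta|)\,d|\nu_g|\le CT_g^2$, and $\int_{|\zeta|>\Lambda}(1+|\zeta|)\,d|\nu_g|\le C\Lambda^{-M}$ for all $\Lambda\ge1$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $h$ be the profile of $g$. We first choose a profile $\tilde h$ for $\tilde g$, keeping the center and radius. For (a), put $\tilde h=h$, $T=1$ and $M'=0$.

For (b), put $T=T_g$ and $M'=M$. We create vanishing moments by changing $h$ only in the gaps between the points of $X$. In rescaled coordinates, the first coordinates of the points of $X$ in the cube lie within $1/(16T)$ of a set $F$ of at most $T$ numbers. Mollify, at radius $1/(16T)$, the indicator of
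\[
\{\beta:\ |\beta|\le\tfrac34,\ \operatorname{dist}(\beta,F)>1/(8T)\}.
\]
The result $\chi$ takes values in $[0,1]$, has compact support in $(-1,1)$, and vanishes at all those first coordinates. It satisfies $|\chi^{(i)}|\le CT^i$ for $i\le k+2$, and equals $1$ on a set of measure at least $\frac{11}8-\frac38=1$. On any subset of $[-1,1]$ of measure at least $1$, a polynomial of degree less than $M$ with a unit coefficient vector has $L^2$ norm at least $c$, by the Remez inequality. Hence the Gram matrix $(\int\chi\beta^{a+a'}d\beta)_{0\le a,a'<M}$ has an inverse of norm at most $C$. So there are polynomials $\pi_a$ of degree less than $M$, with coefficients bounded by $C$, such that $\int\beta^{a'}\chi\pi_a\,d\beta$ is $1$ if $a'=a$ and $0$ for the other $a'<M$. Set
\[
\tilde h(\beta,\omega)=h(\beta,\omega)-\sum_{a<M}\chi(\beta)\pi_a(\beta)\int s^ah(s,\omega)\,ds .
\]

In both cases $\tilde g=g$ on $X$, and $\tilde h$ has compact support in $(-1,1)^{k+1}$. Its $\omega$-derivatives of order at most $k+2+M$ are bounded by $C$, and $|\partial_\beta^{k+2}\tilde h|\le CT^{k+2}$. Moreover $\int\beta^a\tilde h(\beta,\omega)\,d\beta=0$ for all $\omega$ and all $a<M'$.

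Let $R_{\tilde g}(t,\zeta)=\int\tilde g(t-\zeta\cdot\omega,\omega)\,d\omega$. Its Fourier transform in $t$ is $\widehat{\tilde g}(s,s\zeta)$. In the Fourier inversion formula for $\tilde g$, write the frequency as $(s,s\zeta)$. The Jacobian is $s^k$, as $k$ is even, and we obtain
\[
\tilde g(\beta,\omega)=c_k\int_{\R^k}(\partial_t^kR_{\tilde g})(\beta+\omega\cdot\zeta,\zeta)\,d\zeta,\qquad c_k=(-1)^{k/2}(2\pi)^{-k}.
\]
Give $\nu_g$ the density $\frac12c_k(\partial_t^{k+2}R_{\tilde g})(-t,\zeta)$. The claims about its support and about affine functions are immediate. For smooth $B$ with compact support, $\frac12\int B''(-t)|\alpha t+b|\,dt$ equals $|\alpha|B(b/\alpha)$ if $\alpha\ne0$ and $0$ otherwise. This gives (\ref{eq:rep}), with Fubini's theorem justified by the estimates that follow.

We have $R_{\tilde g}(t,\zeta)=r^{k+1}R((t-\beta_0-\omega_0\cdot\zeta)/r,\zeta)$, where $R=R_{\tilde h}$. Put $j=k+2$ and $\lambda=|\zeta|>0$. Then $\int|\partial_t^jR_{\tilde g}|\,dt=\int|\partial_t^jR|\,dt$. The function $R$ vanishes for $|t|>C(1+\lambda)$, and direct differentiation gives $|\partial_t^jR|\le CT^j$. Let $G(\beta,s)$ be the integral of $\tilde h(\beta,\cdot)$ over the hyperplane $\omega\cdot\zeta=\lambda s$. Then $R(t,\zeta)=\lambda^{-1}\int G(\beta,(t-\beta)/\lambda)\,d\beta$, so
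\[
\partial_t^jR(t,\zeta)=\lambda^{-1-j}\int(\partial_s^jG)\Big(\beta,\frac{t-\beta}\lambda\Big)\,d\beta .
\]
The integrand is bounded by $C$ and is supported in an interval of length $C\lambda$. Thus $|\partial_t^jR|\le C\lambda^{-j}$. For $\lambda\ge1$, expand it in its second argument about $t/\lambda$. The first $M'$ Taylor terms integrate to zero, and $|\beta|\le1$ on the support, so $|\partial_t^jR|\le C\lambda^{-1-j-M'}$. Therefore
\[
\int|\partial_t^jR|\,dt\le
\begin{cases}
C\min(T,\lambda^{-1})^{k+2},&\lambda\le1,\\
C\lambda^{-k-2-M'},&\lambda\ge1.
\end{cases}
\]
Integrating against $(1+\lambda)\lambda^{k-1}d\lambda$ proves (a) and (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the linear program.} The triangle inequality gives $\rho\le\gamma(f)$. The signs of $\ell_i$ and $\ell_j$ cut $\U$ into at most four nonempty polytopes $\{\mathbf u:\mathbf G\mathbf u\le\mathbf h\}$. On each of them $g_{ij}=\mathbf v\cdot\mathbf u+v_0$, where $(\mathbf v,v_0)$ is linear in the coefficients of the block. By linear programming duality, $g_{ij}\le\tau_{ij}$ on this polytope if and only if
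\[
\mathbf G^\top\boldsymbol\mu=\mathbf v\quad\text{and}\quad\mathbf h\cdot\boldsymbol\mu+v_0\le\tau_{ij}\quad\text{for some }\boldsymbol\mu\ge0 .
\]
The same applies to $-g_{ij}$ and $\pm g_0$. So (\ref{eq:gamma}) is a linear program of polynomial size.

Duality applied to (\ref{eq:K}) gives numbers $s_i,s_{ij}$ such that, coefficient by coefficient,
\[
\sum_ia_i\varphi_i=\sum_is_i\varphi_i+\sum_{i<j}s_{ij}(\varphi_i-\varphi_j),\qquad\sum_i|s_i|+\sum_{i<j}|s_{ij}|D(i,j)=K .
\]
Subtract from each term on the right its best affine approximation. This gives blocks of total norm $K$, whose sum differs from $f$ by an affine function of norm at most $\rho+K$. Hence
\begin{equation}\label{eq:gammaK}
\gamma(f)\le\rho+2K .
\end{equation}

\emph{Step 2: localization.} Let $y$ attain the maximum in (\ref{eq:K}). Put $\kappa=1+\log_2m$ and $\delta=c_1/(d\kappa)$. The constant $c_1$, and $c_2$ below, are chosen small enough in terms of $k$ alone.

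We partition the indices into clusters in rounds. At the start of a round, let $\mathcal R$ be the set of unassigned indices. While $\mathcal R\ne\emptyset$, pick $o\in\mathcal R$, put $B_s=\{i\in\mathcal R:D(o,i)\le s\delta\}$, and take the least integer $s\ge0$ with $|B_{s+1}|\le2|B_s|$. Declare $B_s$ a cluster with center $o$, and remove $B_{s+1}$ from $\mathcal R$. We have $s\le\log_2m$. Each round assigns at least half of the unassigned indices, so there are at most $\kappa$ rounds. Clusters of the same round are more than $\delta$ apart. Hence the sets $S^+=\{i:D(i,S)\le\delta/2\}$, for $S$ a cluster, satisfy
\begin{equation}\label{eq:overlap}
\sum_S|S^+|\le\kappa m .
\end{equation}

Order the clusters and put
\[
\chi_S(i)=\big(1-4D(i,S)/\delta\big)_+,\qquad y^S_i=y_i\Big(\max_{S'\le S}\chi_{S'}(i)-\max_{S'<S}\chi_{S'}(i)\Big),
\]
where an empty maximum is $0$. Then $y=\sum_Sy^S$. Each $y^S$ is bounded by $1$, is $(9/\delta)$-Lipschitz for $D$, and vanishes unless $D(i,S)<\delta/4$.

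\emph{Step 3: a measure for each cluster.} Fix $S$ and a parameter $\Lambda\ge1$, and use the coordinates of Lemma \ref{lem:chart} for the center of $S$. By part (a) of that lemma, $\alpha_i\ne0$ and $|p_i|\le Cc_1/d$ for $i\in S^+$.

Let $G$ be a $k\times(d-1)$ standard Gaussian matrix. Then $\Pr(|Gv|<s|v|)\le Cs^k$ for each $v$, and $\Pr(\|G\|>2\sqrt{kd})\le\frac14$ by Markov's inequality for the squared Frobenius norm. Take $s=cm^{-2/k}$, apply a union bound to the differences $w_i/\alpha_i-w_j/\alpha_j$, and put $P=G/(8\Lambda\sqrt{kd})$. We obtain a matrix with $\|P\|\le1/(4\Lambda)$ such that the points $q_i=(\beta_i,Pw_i)/\alpha_i$ satisfy
\[
|p_i-p_j|\le\Gamma|q_i-q_j|\quad\text{whenever }\alpha_i\alpha_j\ne0,\qquad\Gamma=C\Lambda\sqrt d\,m^{2/k}\ge\Lambda .
\]
In particular the $q_i$ are distinct. Set $r_0=c_2\delta/(d\Gamma)$, so that
\begin{equation}\label{eq:r0}
r_0^{-1}\le C\Lambda\,d^{5/2}\kappa\,m^{2/k}.
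\end{equation}

On $X=\{q_i:i\in S^+\}$ define $Y(q_i)=r_0y^S_i/(2|\alpha_i|)$. By Lemma \ref{lem:chart}(b), $|Y|\le r_0$ and $Y$ has Lipschitz constant at most $Cr_0d\Gamma/\delta=Cc_2\le1$. Decompose $Y$ by Lemma \ref{lem:bumps}.

Each resulting cube lies within $Cr_0$ of some $q_i$ with $D(i,S)<\delta/4$. If the cube contains $q_j$, then $|p_i-p_j|\le Cc_2\delta/d$. Lemma \ref{lem:chart}(b) then gives $D(i,j)\le\delta/4$, so $j\in S^+$. Thus no cube contains a point $q_j$ with $j\notin S^+$.

Put $\nu=(2/r_0)\sum_g\nu_g$, with $\nu_g$ from Lemma \ref{lem:radon}. When a function on $\R^d$ is integrated against $\nu$, it is evaluated at $(t,z)=(t,P^\top\zeta)$. By (\ref{eq:rep}) and the preceding paragraph, $\int\varphi_i\,d\nu=y_i^S$ for \emph{every} index $i$. Extend $f$ to $\R^d$ by (\ref{eq:f}). Since $\nu$ annihilates affine functions,
\begin{equation}\label{eq:pairing}
\sum_ia_iy_i^S=\int f\,d\nu .
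\end{equation}
Every point $(\beta,\omega)$ of a cube has $|\beta|\le C(c_1+c_2)$ and $|\omega|\le C(c_1+c_2)/\Lambda$, and every radius is at most $c_2/\Lambda$. For small $c_1,c_2$ it follows that
\begin{equation}\label{eq:support}
|\beta|\le\tfrac14\ \text{ on every cube},\qquad|t|\le\tfrac18(1+|\zeta|/\Lambda)\ \text{ on the support of }\nu .
\end{equation}

\emph{Step 4: proof of (\ref{eq:centered}).} Take $\Lambda=1$ and use option (a) of Lemma \ref{lem:radon}. In the original coordinates $f-f(\mathbf 0)$ is positively homogeneous. So $|f|\le\rho(1+2\mathcal N)$ on $\R^d$, where $\mathcal N$ is the norm with unit ball $\U$. Since $Z\subset\U$ and $\frac12(Z-Z)\subset\U$, the point with coordinates $(t,z)$ has $\mathcal N\le1+2\max(|t|,|z|)$. By (\ref{eq:support}), $|f|\le C\rho(1+|\zeta|)$ on the support of $\nu$. Thus (\ref{eq:pairing}) is at most $C\rho|S^+|/r_0$. Summing over the clusters and using (\ref{eq:overlap}) and (\ref{eq:r0}),
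\[
K\le Cd^{5/2}\kappa^2m^{1+2/k}\rho .
\]
Together with (\ref{eq:gammaK}) and $m\le2n$, this proves (\ref{eq:centered}).

\emph{Step 5: proof of (\ref{eq:general}).} Now we have no bound on $f$ outside $\U$. Use option (b) of Lemma \ref{lem:radon}, and split the integral in (\ref{eq:pairing}) at $|\zeta|=\Lambda$. By (\ref{eq:support}), the part $|\zeta|\le\Lambda$ evaluates $f$ only on $\frac12Z\subset\U$. By Lemma \ref{lem:bumps}(b), it is at most $C\rho\kappa|S^+|^2/r_0$.

The remaining part equals $\sum_ia_ie(\ell_i)$, where
\[
e(\ell)=\int_{|\zeta|>\Lambda}|\ell|\,d\nu .
\]
The function $e$ is even and $e(0)=0$. By (\ref{eq:support}) and the tail estimate of Lemma \ref{lem:radon}(b), its Lipschitz constant is at most $C|S^+|\Lambda^{-M}/r_0$.

Suppose that $\ell$ has no zero in $\frac12Z$. Then $|\ell|$ is affine on $\frac12Z$, so its integral over $|\zeta|\le\Lambda$ vanishes. Its full integral vanishes too: otherwise (\ref{eq:rep}) and (\ref{eq:support}) would give $\alpha\ne0$ and $|\beta/\alpha|\le\frac14$, and $(-\beta/\alpha,0)$ would be a zero in $\frac12Z$. Hence $e(\ell)=0$. Lemma \ref{lem:chart}(c) and the definition of $K$ now give
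\[
\sum_ia_ie(\ell_i)\le C|S^+|\Lambda^{-M}K/r_0 .
\]
Summing both parts over the clusters,
\[
K\le C\Lambda\,d^{5/2}\kappa\,m^{2/k}\big(\kappa^2m^2\rho+\kappa m\Lambda^{-M}K\big),
\]
with $C$ independent of $\Lambda$. Choose $\Lambda=C_1(dm)^{1/k}$. Since $M=4k$, the coefficient of $K$ on the right is at most $\frac12$ when $C_1$ is large enough in terms of $k$. As $K$ is finite,
\[
K\le Cd^{5/2+1/k}\kappa^3m^{2+3/k}\rho .
\]
Together with (\ref{eq:gammaK}), this proves (\ref{eq:general}).
\end{IEEEproof}

The exponent of $n$ in (\ref{eq:centered}) cannot be lowered by any efficient method, even at the price of an arbitrary polynomial in $d$.

\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon<1$ and $c\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a number $\gamma'$ with
\[
\rho(\M)\le\gamma'\le c\,d^{\,c}n^{1-\varepsilon}\rho(\M).
\]
This holds even for one output, zero biases, $\U=[-1,1]^d$, and $\Q$ equal to rounding to the nearest integer.
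\end{theorem}

\begin{IEEEproof}
Zuckerman \cite{zuck} proved that, for every $\eta>0$, it is NP-hard to approximate the independence number $\iota$ of an $N$-vertex graph within a factor $N^{1-\eta}$. We encode a power of $\iota$ as a number of simultaneously satisfiable linear equations. This follows the approach of Feige and Reichman \cite{fr}, whose reduction is randomized. Here distinct primes make it deterministic.

Let the vertices be $1,\dots,N$, let $d=N+1$, and write $\mathbf u=(u_0,\dots,u_N)$. Fix an integer $s>2(c+4)/\varepsilon$. Assign the first $N^s$ primes to the $s$-tuples $V$ of vertices, one prime $\pi_V$ to each. For each $V$, list as $e_{V,0},e_{V,1},\dots$ the at most $2N$ linear forms
\[
u_v-u_0\quad(v\text{ in }V),\qquad u_{v'}\quad(v'\text{ adjacent to an entry of }V),
\]
and put $h_V=\sum_j\pi_V^{\,j}e_{V,j}$. Consider the matrix whose rows are the coefficient vectors of $u_0$ and of all $h_V$. Its entries have $O_s(N\log N)$ bits. Hadamard's inequality gives an integer $\Delta\ge1$ that bounds the absolute values of all its minors, with $\log\Delta=O_s(N^2\log N)$. Put $B=2d\Delta$ and
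\[
F=\sum_V\big(\sigma(Bh_V+u_0)-2\sigma(Bh_V)+\sigma(Bh_V-u_0)\big)=\sum_V\big(|u_0|-B|h_V|\big)_+ .
\]
The network $\Phi=F/8$ has $n=3N^s$ hidden neurons and is constructed in polynomial time. Its hidden weights are integers and its output weights round to zero, so $8\rho(\M)=\max_\U F$. (Adding integers to the output weights leaves $\Phi-\Phi_\Q$ unchanged, so it is not essential that $\Phi_\Q=0$.)

Take $u_0=1$ and let $(u_1,\dots,u_N)$ be the indicator of a largest independent set. This shows that $\max_\U F\ge\iota^s$.

Conversely, fix $\mathbf u\in\U$ with $F(\mathbf u)>0$, and let $\mathcal V$ be the set of tuples whose term is positive. Then $u_0\ne0$ and $F(\mathbf u)\le|\mathcal V|$. The form $u_0$ is not in the span of $\{h_V:V\in\mathcal V\}$. Otherwise, by Cramer's rule, it would be a combination of at most $d$ of them with coefficients bounded by $\Delta$, giving $|u_0|\le d\Delta|u_0|/B=|u_0|/2$. By Cramer's rule again, there is therefore an integer vector $x$ with $x_0\ne0$, $\|x\|_\infty\le\Delta$, and $h_V(x)=0$ for all $V\in\mathcal V$. The set
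\[
I=\{v:\ x_v=x_0,\text{ and }x_{v'}=0\text{ for all neighbors }v'\text{ of }v\}
\]
is independent, so at most $\iota^s$ tuples have all their entries in $I$. For any other $V\in\mathcal V$, some $e_{V,j}(x)$ is nonzero. The first such number is divisible by $\pi_V$, because $h_V(x)=0$. It is one of the $2N$ integers $x_v$ and $x_v-x_0$, and each of these that is nonzero has at most $\log_2(2\Delta)$ prime divisors. For large $N$ we conclude that
\[
\iota^s\le8\rho(\M)\le\iota^s+2N\log_2(2\Delta)\le N^4\iota^s .
\]
Hence $(8\gamma')^{1/s}$ would approximate $\iota$ within a factor $O(N^{1-\varepsilon+(c+4)/s})$. This is at most $N^{1-\varepsilon/2}$ for large $N$, which implies $\mathrm P=\mathrm{NP}$.
\end{IEEEproof}

\begin{remark}
The scope of Theorem \ref{thm:main} is as follows.
\begin{itemize}
\item Its proof uses no property of $\Q$. It applies to any two one-hidden-layer ReLU networks of width at most $n$, and so also to pruning and distillation.
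\item For deeper networks, split $\U$ into full-dimensional polytopes on which the first $L-2$ layers of both networks are affine, and apply the theorem on each. This gives (\ref{eq:general}), with $n$ the width of the last hidden layer, in polynomial time per polytope. The last hidden layer never has to be split.
\item A polynomial-time guarantee for all deeper networks is impossible unless $\mathrm P=\mathrm{NP}$, as is known for related problems \cite{fghs}. For a graph on $N$ vertices, let $F=\sum_v\sigma(u_v-\sum_{v'\sim v}u_{v'})$ on $[0,1]^N$. The positive terms are indexed by an independent set, so $\max F=\iota$. For an integer $s$, take the two-hidden-layer network $\Phi=\sigma(F-s)/4$ and round to the nearest integer. Then $\rho(\M)>0$ exactly when $\iota>s$, and a bound with any finite ratio would decide this.
\end{itemize}
\end{remark}

\section{Numerical Examples}

Both examples can be evaluated by hand. In each, $\Q$ rounds to the nearest integer, the hidden parameters are integers, and the output weights round to zero.

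The first example shows the effect of pairing. On $\U=[-1,1]$, let
\[
\Phi(u)=\tfrac18\big(\sigma(1000u+1)-2\sigma(1000u)+\sigma(1000u-1)\big).
\]
Then $\rho(\M)=0.125$. Before any subdivision, the interval extension of the merged network in \cite{cmx} gives the bound $250$. The two blocks
\[
\tfrac18\big(\sigma(1000u+1)-\sigma(1000u)-\tfrac12\big),\qquad\tfrac18\big(\sigma(1000u-1)-\sigma(1000u)+\tfrac12\big)
\]
each have norm $1/16$, so $\gamma(\M)=0.125$ is exact.

The second example shows that the exponent $2$ in (\ref{eq:general}) cannot be lowered. Let $N\ge4$ be even, and let
\[
q(x)=\frac1{N^2}\Big(\sigma(Nx)+\sigma(-Nx)+2\sum_{j=1}^{2N-1}\big(\sigma(Nx-j)+\sigma(-Nx-j)\big)\Big).
\]
On $[-2,2]$ this is the piecewise linear interpolant of $x^2$ at the multiples of $1/N$, so $0\le q(x)-x^2\le1/(4N^2)$ there. On $\U=[-1,1]^2$, take
\[
\Phi(\mathbf u)=q(u_1+u_2)+q(u_1-u_2)-2q(u_1)-2q(u_2),
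\]
which has $n=16N$ hidden neurons. The parallelogram identity gives $\rho(\M)\le N^{-2}$, and this value is attained at $u_1=u_2=1/(2N)$.

For a combination $g$ of the neurons and an affine function, let $c_j(g)$ be the coefficient of $|u_1-j/N|$, and put $J(g)=\sum_jc_j(g)(1-2|j|/N)_+$. Since $c_j(\Phi)=-2/N$ for $|j|<N$, we have $J(\Phi)=-1$. Every block satisfies $|J(g)|\le4\|g\|_\U$, as the following three cases show.
\begin{itemize}
\item If both of its neurons depend only on $u_1$, then $J(g)=g(\frac12,0)-2g(0,0)+g(-\frac12,0)$.
\item If neither does, then $J(g)=0$.
\item If exactly one does, say $|u_1-j/N|$, we may assume $|j|<N/2$. On one of the lines $u_2=\pm1$, the other neuron has no kink within distance $\frac12$ of $u_1=j/N$. The second difference of $g$ at that point, with step $\frac12$ in $u_1$, equals $c_j(g)$.
\end{itemize}
Since $J$ is linear and vanishes on affine functions, $\gamma(\M)\ge\frac14$. Therefore
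\[
\gamma(\M)/\rho(\M)\ge N^2/4=n^2/1024 .
\]

\section{Conclusions}

For one hidden ReLU layer, a linear program over pairs of neurons bounds the guaranteed quantization error within a ratio that is polynomial in the width and the input dimension. Up to polynomial factors in $d$, its worst-case ratio is $n^{2+o(1)}$ in general. For bias-free networks on symmetric input sets the ratio is at most $n^{1+o(1)}$, and this exponent is optimal among polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$. With biases, the best exponent achievable by an arbitrary polynomial-time algorithm lies between $1$ and $2$ under the same assumption, and is not determined here. The factor $d^3$ and the constants $C_\varepsilon$ have not been optimized.

\end{document}
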